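# A SARD THEOREM FOR INFINITE-DIMENSIONAL PROBLEMS WITH POINTWISE BOUNDS AND SMOOTHING GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider KKT systems, and more generally variational inequalities, with constant pointwise bounds on a smooth bounded set in $\mathbb R^d$. The gradient has the form $\alpha u+K(u)+\xi$, where $\alpha\ge0$ and $K$ is a nonlinear operator that smooths by $m>\max\{d,2\}$ derivatives. Convexity, monotonicity, and symmetry are not required. Let $\xi$ be a $C^2$ Gaussian field whose covariance dominates that of a Matérn field of smoothness less than $m$. We prove that, almost surely, *every* solution, minimizing or not, has a transversal switching set. Under a differentiability assumption on $K$, the number of solutions is finite and odd, and Newton's method converges locally Q-quadratically to each of them, also for $\alpha=0$. For minimization problems, a safeguarded Newton method then reaches this rate from every feasible starting point. The smoothness threshold is sharp for unregularized Poisson tracking with interior control and $d\le3$. Matérn noise of smoothness below two in the target gives a regular bang-bang control almost surely, whereas a centered Matérn target of smoothness above two gives a singular control with positive probability.

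**Key words.** Bound constraints, strict complementarity, Sard's theorem, Gaussian fields, Wills functional, bang-bang control, Newton's method.

**AMS subject classifications.** 49J30, 49K40, 49M15, 60G15, 90C48

## 1. Introduction.

We study the Karush-Kuhn-Tucker (KKT) points of the problem

$$\text{(P)}\qquad \text{minimize}\quad f(u)=k(u)+\frac\alpha2\|u\|_2^2+\langle\xi,u\rangle\quad\text{subject to}\quad u\in\mathcal B=\{u\in L^\infty(\Omega):a\le u\le b\}$$

for typical $\xi$. The set $\Omega\subset\mathbb R^d$ is bounded and open with $C^\infty$ boundary, $a<b$ are constants, and $\alpha\ge0$. The gradient $K=\nabla k$ is a smoothing operator, as in many optimal control problems. The KKT condition is

$$\text{(VI)}\qquad u\in\mathcal B,\qquad\langle g(u),v-u\rangle\ge0\quad\forall v\in\mathcal B,\qquad g(u)=\alpha u+K(u)+\xi .$$

We also allow operators $K$ that are not gradients, which arise in Nash equilibrium problems.

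M. Ulbrich and S. Ulbrich [22] identified a basic obstacle to fast convergence for (P): complementarity can be arbitrarily weak near the boundary of the active set. They obtained a Q-rate between one and two for an affine-scaling Newton method. Their hypotheses are a smoothing step, invertibility of the linearized system, and the strong strict complementarity condition

$$\text{(CS)}\qquad \mu\big(\{|g(\bar u)|+\min\{\bar u-a,b-\bar u\}\le\varepsilon\}\big)\le C\varepsilon^{\bar q}.$$

A globally convergent method such as that of [23] gives no control over which KKT point is approached. The transition to fast convergence in [22, §10] therefore has to assume a nondegenerate accumulation point. In finite dimensions, Sard's theorem justifies this assumption, since almost every linear perturbation makes all KKT points nondegenerate; see Spingarn and Rockafellar [19]. Our aim is the corresponding theorem for (VI).

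Similar hypotheses run through the later literature. For $\alpha>0$, semismooth Newton methods converge superlinearly without strict complementarity [12], [21], but such conditions return in results on rates [21] and mesh independence [13]. For $\alpha=0$, condition (CS) and the stronger requirement of a regular switching surface underlie error estimates [8], second-order conditions [4], [6], and the superlinearly convergent Newton method of D. and G. Wachsmuth [25]. The closest published genericity result that we know is due to Domínguez Corella and G. Wachsmuth [9]. For a residual set of $\xi\in L^\infty$, they obtain a strict global minimizer that is bang-bang. Their theorem does not give (CS) or regularity of the switching set, and it does not cover other KKT points.

Two difficulties have no finite-dimensional counterpart. First, for $\alpha=0$ the optimality system contains the signum function and is not even Lipschitz continuous. To apply the Sard-Smale theorem [18], one must already know that the switching sets are regular. Second, this regularity can fail on open sets of smooth data. We give an example in §8; compare also the persistence of chattering proved by Kupka [14]. Arguments based on the optimal value function do not resolve the problem, because they do not see saddle points.

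We show that the roughness of $\xi$, measured against the smoothing order $m$ of $K$, is decisive. Let $m>\max\{d,2\}$, and let $\xi$ be Gaussian and rougher than $m$ in the sense of assumption (G) below. Its amplitude may be arbitrarily small. For each fixed $\alpha\ge0$, the following statements hold almost surely.

- All solutions of (VI) have transversal switching sets and satisfy (CS) with $\bar q=1$ (Theorem 5.4). This needs only boundedness and Lipschitz estimates for $K$.
- If $K$ also satisfies the differentiability assumption (A2), the number of solutions is finite and odd. Each is nondegenerate and attracts Newton's method Q-quadratically (Theorem 6.3).
- For (P), under the same assumptions, a safeguarded Newton method converges to a KKT point from every feasible starting point, and its final rate is quadratic (Theorem 7.2).

For elliptic control the threshold is four derivatives. Theorem 8.2 shows that it cannot be raised.

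The proof of the first statement replaces the Jacobian in Sard's argument. We perturb the multilevel coefficients of $\xi$ slightly and consider all controls compatible with the perturbed switching function. The Wills functional of their image under $K$ takes the role of the Jacobian. A comparison theorem of Mourtada [16] then removes $K$ and leaves an explicit series. The shift $K(u)$ need not belong to the Cameron-Martin space of the noise. We handle this by predicting each level of $K(u)$ from the coarser levels of the switching function. The remaining estimates use local nondeterminism [17] and the idea of Bulinskaya's lemma [1]. The general principle that roughness restores regularity is familiar from differential equations [5].

In §2 we state the assumptions and introduce the multilevel expansion. The Wills functional is treated in §3 and the random field in §4. Transversality is proved in §5, nondegeneracy in §6, and global convergence in §7. Applications and sharpness follow in §8.

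## 2. Preliminaries.

### 2.1. Notation and assumptions.

Function spaces are taken over $\Omega$ or $\bar\Omega$ unless stated otherwise. We write $\mu$ for Lebesgue measure, $\|\cdot\|_q$ for the $L^q$-norm, and $|\cdot|$ for Euclidean and $\ell^2$-norms. The volume of the parallelepiped spanned by $v_1,\dots,v_n$ is $\operatorname{vol}(v_1,\dots,v_n)$, with value one for $n=0$. Positive constants $C,c$ may change from line to line.

ASSUMPTION (SMOOTHING OF ORDER $m$).

(A1) There is a noninteger $m>\max\{d,2\}$ such that, for $u,v\in\mathcal B$ and $0\le t\le m$,

$$\|K(u)\|_{C^m}\le C,\qquad \|K(u)-K(v)\|_{W^{m,1}}\le C\|u-v\|_1,$$
$$\|K(u)-K(v)\|_{H^t}\le C_t\|u-v\|_{(H^{m-t})^*}.$$

The last estimate follows by interpolation if $K'(u)$ and its adjoint are uniformly bounded from $L^2$ to $H^m$.

ASSUMPTION (ROUGH GAUSSIAN DATA).

(G) $\xi$ is a Gaussian random element of $C^2$ with arbitrary mean. Its Cameron-Martin space contains $H^{s_0+d/2}$ for some $s_0<m$.

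A *Matérn field of smoothness $s_0$* is a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density is a positive multiple of $(1+|\cdot|^2)^{-s_0-d/2}$. Its Cameron-Martin space is $H^{s_0+d/2}(\mathbb R^d)$, and its paths are locally $C^{s'}$ for all $s'<s_0$. For $2<s_0<m$, its sum with any fixed $C^2$ function satisfies (G).

### 2.2. The switching function.

We call $p=K(u)+\xi$ the *switching function* of $u$. Problem (VI) says that $u(x)\in N(p(x))$ a.e., where

$$N(t)=N_\alpha(t)=\operatorname*{argmin}_{a\le v\le b}\,(tv+\alpha v^2/2).$$

Let $\nu$ be the image of Lebesgue measure on $[a,b]$ under $v\mapsto-\alpha v$. It has mass $b-a$, and

$$N(t)=[N^-(t),N^+(t)],\qquad N^-(t)=a+\nu((t,\infty)),\qquad N^+(t)=a+\nu([t,\infty)).\tag{1}$$

For $p\in C^1$ define

$$\varrho(p)=\min\Big\{\min_{\bar\Omega}(|p|+|\nabla p|),\ \min_{\partial\Omega}(|p|+|\nabla_Tp|)\Big\},$$

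where $\nabla_T$ is the tangential gradient, taken as zero for $d=1$. The function $\varrho$ is Lipschitz on $C^1$. A solution is *transversal* if its switching function belongs to the open set

$$\mathcal O=\{p\in C^1:\varrho(p+\alpha a)>0,\ \varrho(p+\alpha b)>0\}.$$

Suppose that $\varrho(p)>0$. Then $\{p=0\}$ is covered by finitely many smooth charts in which $\Omega$ is a product $\Omega'\times(-r,r)\ni(x',t)$, with $\Omega'$ a ball or half-ball, and

$$\partial_tp\ge c,\qquad p(x',-r)\le-c,\qquad p(x',r)\ge c.\tag{2}$$

At a boundary zero, one flattens $\partial\Omega$ and takes $t$ tangential. For small $\varepsilon$, the set $\{|p|\le\varepsilon\}$ lies in these charts and has width $O(\varepsilon)$ in the $t$-direction. At a solution,

$$|g(u)|+\min\{u-a,b-u\}\ge\frac{\min\{|p+\alpha a|,|p+\alpha b|\}}{\max\{1,\alpha\}}.$$

Hence transversal solutions satisfy (CS) with $\bar q=1$.

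We measure the violation of (VI) by $\operatorname{gap}(u)=\max_{v\in\mathcal B}\langle g(u),u-v\rangle$.

LEMMA 2.1. *Let (A1) hold, $\alpha_i\to\alpha$, and $\xi_i\to\xi$ in $C^1$. Suppose that the gap of $u_i\in\mathcal B$ for the data $(\alpha_i,\xi_i)$ tends to zero. Then a subsequence converges weakly in $L^2$ to a solution $u$ for $(\alpha,\xi)$, and along it $K(u_i)\to K(u)$ in $C^2$.*

*Proof.* A weakly convergent subsequence converges strongly in $(H^m)^*$. By (A1), $K(u_i)\to K(u)$ in $L^2$, and the $C^m$ bound gives convergence in $C^2$. Pass to the limit in the gap, using weak lower semicontinuity of $\|\cdot\|_2^2$. □

### 2.3. A multilevel expansion.

Fix $s$ with $\max\{d,2,s_0,m-d\}<s<m$, and set

$$\delta=m-s,\qquad\eta=\delta/2,\qquad\beta=d-\delta/2.$$

Then $0<d-\delta<\beta<d<s$.

Take compactly supported tensor-product Daubechies wavelets with more than $m+d$ continuous derivatives. For $j\ge0$, let $(\psi_\lambda)_{\lambda\in\Lambda_j}$ list all functions $\psi(2^j\cdot-i)$, $i\in\mathbb Z^d$, whose supports meet $\bar\Omega$. Here $\psi$ runs through the wavelets *and the scaling function*. Whenever $j$ and $\lambda$ occur together, $j$ is the level of $\lambda$.

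We have $\#\Lambda_j\le C2^{jd}$. The supports at level $j$ have diameter at most $C2^{-j}$ and bounded overlap. Translates of the scaling function reproduce affine functions. By periodicity and scaling, this gives

$$\sum_{\lambda\in\Lambda_j}\big(e_0\psi_\lambda(x)+e\cdot\nabla\psi_\lambda(x)\big)^2\ge c(e_0^2+|e|^2)\qquad(x\in\bar\Omega,\ e_0\in\mathbb R,\ e\in\mathbb R^d).\tag{3}$$

Extend a function $v$ to $\mathbb R^d$ by Stein's operator [20] and a cutoff, and expand the result in wavelets. This gives $v=\sum c_\lambda(v)\psi_\lambda$ on $\Omega$, with coefficient zero for the scaling functions of positive level. The standard coefficient estimates [15] are

$$|c_\lambda(v)|\le C2^{-jm}\|v\|_{C^m},\qquad\sum_{\lambda\in\Lambda_j}|c_\lambda(v)|\le C2^{j(d-m)}\|v\|_{W^{m,1}},$$
$$\sum_\lambda2^{j(2t-d)}c_\lambda(v)^2\le C_t\|v\|_{H^t}^2\qquad(0\le t\le m).\tag{4}$$

LEMMA 2.2. *Under (G) there is $\sigma>0$ such that $\xi$ has the law of $p_\omega$, where*

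$$p_z=\xi_0+\sum_\lambda\sigma_\lambda z_\lambda\psi_\lambda,\qquad\sigma_\lambda=\sigma2^{-js}.$$

*Here the $\omega_\lambda$ are independent standard normal variables, and $\xi_0$ is a random element of $C^2$ independent of $\omega$.*

*Proof.* Put $\mathcal Z_R=\{z:|z_\lambda|\le R(j+1)\ \forall\lambda\}$. A union bound gives $\mathbb P(\omega\in\mathcal Z_R)\to1$ as $R\to\infty$. Since $s>2$, the series converges in $C^2$, uniformly on $\mathcal Z_R$.

For $z\in\ell^2$, its level-$j$ part has $H^{s_0+d/2}$-norm at most $C\sigma2^{-j(s-s_0)}|z|$. The inclusion in (G) is continuous by the closed graph theorem. For small $\sigma$, the covariance of the series is therefore dominated by that of $\xi$. The difference is a nonnegative form dominated by a Gaussian covariance, so it is the covariance of a Gaussian measure on $C^2$ [3, §3.3]. Take $\xi_0$ with this covariance and the mean of $\xi$. □

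Define

$$\kappa_\lambda(u)=c_\lambda(K(u))/\sigma_\lambda,\qquad\Psi(x)=(\sigma_\lambda\psi_\lambda(x))_\lambda,\qquad\Psi_*(x)=(2^{j\beta}\sigma_\lambda\psi_\lambda(x))_\lambda .$$

Both $\Psi$ and $\Psi_*$ are continuous from $\bar\Omega$ to $\ell^2$.

LEMMA 2.3. *Under (A1), all $u,v\in\mathcal B$ satisfy*

$$|\kappa_\lambda(u)|\le C2^{-j\delta},\qquad\sum_{\lambda\in\Lambda_j}|\kappa_\lambda(u)-\kappa_\lambda(v)|\le C2^{j(d-\delta)}\|u-v\|_1,\tag{5}$$

$$\sum_\lambda2^{-2j(s-\eta)}|\kappa_\lambda(u)-\kappa_\lambda(v)|^2\le C\Big|\int_\Omega(u-v)\Psi_*\,dx\Big|^2.\tag{6}$$

*Proof.* The first two coefficient estimates give (5). For (6), take $t=d/2+\eta$, so that $m-t=s-\beta+d/2$. By (4) and (A1), the left side is at most $C\|u-v\|^2_{(H^{m-t})^*}$. Now use $\langle u-v,\varphi\rangle=\sum c_\lambda(\varphi)\langle u-v,\psi_\lambda\rangle$, the Cauchy-Schwarz inequality, and (4) with exponent $m-t$. □

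## 3. The Wills functional.

For $t\in\ell^2$ let $X(t)=\sum t_\lambda\omega_\lambda$. The Wills functional of a finite set $T\subset\ell^2$ is

$$\mathcal W(T)=\mathbb E\max_{t\in T}\exp\big(X(t)-|t|^2/2\big).$$

For general $T$ we take the supremum over finite subsets; see [10], [24]. If $T$ lies in a Euclidean space with standard normal density $\gamma$, then

$$\mathcal W(T)=\int\sup_{t\in T}\gamma(y-t)\,dy.\tag{7}$$

The next lemma is Mourtada's comparison theorem [16], and the one after it is a form of the classical formula for zonoids. We include short proofs.

LEMMA 3.1. *If two families in $\ell^2$ satisfy $|t_i-t_l|\le|t_i'-t_l'|$ for all $i,l$, then $\mathcal W(\{t_i\})\le\mathcal W(\{t_i'\})$.*

*Proof.* We may assume that the families are finite. For $r>1$ put $G(x)=(\sum_ie^{rx_i})^{1/r}$. Then $\sum_l\partial_{il}G=\partial_iG$, and $\partial_{il}G\le0$ for $i\ne l$. With an independent copy $X'$ of $X$, set

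$$Y_i(\tau)=\sqrt{1-\tau}\,X(t_i)+\sqrt\tau\,X'(t_i')-\tfrac12\big((1-\tau)|t_i|^2+\tau|t_i'|^2\big).$$

Gaussian integration by parts gives

$$\frac d{d\tau}\mathbb E\,G(Y)=-\frac14\sum_{i,l}\big(|t_i'-t_l'|^2-|t_i-t_l|^2\big)\,\mathbb E\,\partial_{il}G(Y)\ge0.$$

Integrate over $0<\tau<1$ and let $r\to\infty$. □

LEMMA 3.2. *Let $A:\bar\Omega\to\ell^2$ be continuous and $0\le w_0\in L^1$. Then*

$$\mathcal W\Big(\Big\{\int wA\,dx:0\le w\le w_0\Big\}\Big)\le\sum_{n\ge0}\frac1{n!}\int_{\Omega^n}\operatorname{vol}(A(x_1),\dots,A(x_n))\prod_{i=1}^nw_0(x_i)\,dx .$$

*Proof.* Let $T$ be compact, convex, and finite-dimensional. The integrand in (7) is then unimodal on each line. Replacing $T$ by $T+[0,v]$ increases its integral along a line parallel to $v$ by $|v|$ times its maximum on that line. Thus

$$\mathcal W(T+[0,v])=\mathcal W(T)+(2\pi)^{-1/2}|v|\,\mathcal W(\Pi T),$$

where $\Pi$ projects onto $v^\perp$. By induction,

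$$\mathcal W\Big(\sum_i[0,v_i]\Big)=\sum_I(2\pi)^{-\#I/2}\operatorname{vol}((v_i)_{i\in I}),$$

with $I$ running through all subsets of indices. This proves the assertion for step functions $A$. Approximate a continuous $A$ uniformly by step functions. The left side converges for each fixed finite set of functions $w$, and the right side converges by dominated convergence. □

## 4. Analysis of the random field.

In this section $\xi_0$ is fixed. The *jet* of $p$ at $x$ is $(p(x),\nabla p(x))$. For a finite set $Y$ put $r(x,Y)=\min\{1,\operatorname{dist}(x,Y)\}$, with $r(x,\emptyset)=1$.

LEMMA 4.1. *Given the jets of $p_\omega$ at the points of $Y\subset\bar\Omega$, its jet at $x\in\bar\Omega$ has conditional covariance at least $c\,r(x,Y)^{2s}I$. Moreover,*

$$\int_\Omega r(x,Y)^{-\beta}dx\le C\max\{1,\#Y\}^{\beta/d}.\tag{8}$$

*Proof.* Let $x\notin Y$, and choose the first level $j$ at which all supports have diameter less than $r(x,Y)$. The coefficients of this level whose supports contain $x$ do not affect the jets on $Y$. Condition on all other coefficients and use (3).

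For (8), use $\mu(\{\operatorname{dist}(\cdot,Y)<r\})\le C\,\#Y\,r^d$ and split the integral at distance $(\#Y)^{-1/d}$. □

For distinct points $x_1,\dots,x_n$ write $r_i=r(x_i,\{x_1,\dots,x_{i-1}\})$.

LEMMA 4.2. *For distinct $x_1,\dots,x_n\in\Omega$,*

$$\operatorname{vol}(\Psi_*(x_1),\dots,\Psi_*(x_n))\le C^n\operatorname{vol}(\Psi(x_1),\dots,\Psi(x_n))\prod_{i=1}^nr_i^{-\beta}.$$

*Proof.* Reorder the points as $y_1,\dots,y_n$, always choosing next a point farthest from those already chosen. Put $\rho_i=r(y_i,\{y_1,\dots,y_{i-1}\})$. These numbers are nonincreasing, so $y_1,\dots,y_i$ have mutual distances at least $\rho_i$.

Fix $i$ and $e\in\mathbb R^i$, and let $w_j$ be the level-$j$ block of $w=\sum_{l\le i}e_l\Psi(y_l)$. Let $j_0$ be the first level at which all supports have diameter less than $\rho_i$. For $j\ge j_0$, each support contains at most one of the points. By (3), $|w_j|$ is then bounded above and below by multiples of $2^{-js}|e|$. Since $\beta<s$,

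$$\Big|\sum_{l\le i}e_l\Psi_*(y_l)\Big|^2=\sum_j2^{2j\beta}|w_j|^2\le C2^{2j_0\beta}|w|^2\le C\rho_i^{-2\beta}|w|^2.$$

Minimize over $e$ with $e_i=1$. A volume is the product of the distances of each vector from the span of its predecessors. This proves the assertion with $\rho_i$ in place of $r_i$.

Let $r_1^*\ge\dots\ge r_n^*$ be the rearrangement of the $r_i$. The $i$ points with the largest values $r_l$ have mutual distances at least $r_i^*$. One of them lies outside the $i-1$ open balls of radius $r_i^*/2$ about $y_1,\dots,y_{i-1}$. Hence $\rho_i\ge r_i^*/2$, which completes the proof. □

## 5. The transversality result.

Assume (A1). Fix $R$ with $\mathbb P(\omega\in\mathcal Z_R)\ge1/2$, a function $\xi_0$ with $\|\xi_0\|_{C^2}\le R$, and numbers $\alpha\ge0$ and $\ell\in\mathbb R$. For an integer $J$, let $E_J$ be the set of $\omega\in\mathcal Z_R$ for which (VI) with $\xi=p_\omega$ has a solution whose switching function satisfies

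$$\varrho(p+\ell)\le2^{-J}.$$

By Lemma 2.1, $E_J$ is closed in the product topology. We will prove $\mathbb P(E_J)\to0$. The constants in this section may depend on $R$, but not on $J,\alpha,\ell,\xi_0$.

### 5.1. A substitute for the area formula.

Put

$$\varepsilon_j=(j+1)2^{-js},\qquad h_\lambda=\varepsilon_J2^{j(s-\eta)}\quad(j\le J).$$

Since $h_\lambda\le(J+1)2^{-J\eta}$, we may take $J$ so large that all $h_\lambda<1$.

Let $\omega\in E_J$, and let $u$ be a corresponding solution with switching function $p$. For a vector $e$ with $|e_\lambda|\le R(j+1)$, define

$$z_\lambda=\sqrt{1-h_\lambda^2}\,\omega_\lambda+h_\lambda e_\lambda+\kappa_\lambda(u)\quad(j\le J),\qquad z_\lambda=\omega_\lambda\quad(j>J).\tag{9}$$

The coefficient of $\psi_\lambda$ in $p_z-p$ is bounded by $C(j+1)2^{-j\eta}\varepsilon_J$ for $j\le J$ and by $C2^{-jm}$ for $j>J$. Since $s>2$, there are constants $C_0,R'$ such that $\|p_z-p\|_\infty\le C_0\varepsilon_J$ and

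$$z\in\mathcal A:=\{z\in\mathcal Z_{R'}:\varrho(p_z+\ell)\le C_02^{-J}\}.$$

In particular, $u$ lies in the order interval

$$\mathcal U(z)=\{v:N^-(p_z+C_0\varepsilon_J)\le v\le N^+(p_z-C_0\varepsilon_J)\}\subset\mathcal B.$$

By (1), its width at $x$ is $\varepsilon_J\vartheta(p_z(x))$, where

$$\vartheta(t)=\varepsilon_J^{-1}\nu([t-C_0\varepsilon_J,t+C_0\varepsilon_J]),\qquad\int_{\mathbb R}\vartheta\,dt=2C_0(b-a).\tag{10}$$

Below, $\gamma$ is the standard normal density in the coordinates of level at most $J$. The symbol $dz$ denotes Lebesgue measure in these coordinates times standard Gaussian measure in the remaining ones.

LEMMA 5.1. *We have*

$$\mathbb P(E_J)\le2\int_{\mathcal A}\Theta(z)\sup_{v\in\mathcal U(z)}\gamma(z-\kappa(v))\,dz,$$

*where*

$$\Theta(z)=\sum_{n\ge0}\frac{C^n}{n!}\int_{\Omega^n}\operatorname{vol}(\Psi_*(x_1),\dots,\Psi_*(x_n))\prod_{i=1}^n\vartheta(p_z(x_i))\,dx.$$

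*Proof.* Fix the coordinates above level $J$, which $\omega$ and $z$ share. Let $M(\omega,\cdot)$ be the density of $(\sqrt{1-h_\lambda^2}\,\omega_\lambda+h_\lambda e_\lambda)_{j\le J}$ for standard normal $e$. This kernel is reversible:

$$\gamma(\omega)M(\omega,\omega')=\gamma(\omega')M(\omega',\omega).$$

The bounds on $e$ used in (9) hold with probability at least $1/2$. For each $\omega\in E_J$, therefore,

$$\frac12\le\int_{\mathcal A}\sup_{v\in\mathcal U(z)}M(\omega,z-\kappa(v))\,dz.$$

Such suprema are measurable. Indeed, $v$ is a pointwise convex combination of the endpoints of $\mathcal U(z)$, and by (5) the weight function may be restricted to a countable $L^1$-dense set.

Multiply by $\gamma(\omega)$, integrate, and use reversibility. The conditional probability of $E_J$ is at most

$$2\int_{\mathcal A}\sup_{v\in\mathcal U(z)}\gamma(z-\kappa(v))\left(\int\sup_{v\in\mathcal U(z)}M(z-\kappa(v),\omega)\,d\omega\right)dz.$$

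By an affine substitution and (7), the inner integral equals $\mathcal W(\{t(v):v\in\mathcal U(z)\})$, where

$$t(v)=\Big(-\sqrt{1-h_\lambda^2}\;\kappa_\lambda(v)/h_\lambda\Big)_{j\le J}.$$

Estimate (6) gives $|t(v)-t(v')|\le C\varepsilon_J^{-1}|\int(v-v')\Psi_*\,dx|$. Lemmas 3.1 and 3.2, with $A=C\Psi_*$ and $w_0=\vartheta(p_z)$, bound the inner integral by $\Theta(z)$. Finally, integrate over the fixed coordinates. □

### 5.2. Prediction from coarser levels.

Let $p_z^{<j}$ be the sum of $\xi_0$ and the terms of $p_z$ of level less than $j$. Define

$$\tilde\kappa_\lambda(z)=\kappa_\lambda\big(N^-(p_z^{<j})\big)\quad(j\le J),\qquad V(t)=\int|t-t'|^{-\beta/s}\,d\nu(t').$$

LEMMA 5.2. *There is $C_1$ such that, for $z\in\mathcal Z_{R'}$ and $v\in\mathcal U(z)$,*

$$\gamma(z-\kappa(v))\le\gamma(z-\tilde\kappa(z))\,\mathcal E(z),\qquad\mathcal E(z):=\exp\Big(C_1\int_\Omega V(p_z(y))\,dy\Big).$$

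*Proof.* For $j\le J$ we have $\|p_z-p_z^{<j}\|_\infty\le C\varepsilon_j$ and $\varepsilon_J\le\varepsilon_j$. Hence (1) gives the pointwise bound

$$|v-N^-(p_z^{<j})|\le\nu([p_z-C\varepsilon_j,p_z+C\varepsilon_j])\le C\varepsilon_j^{\beta/s}V(p_z).$$

By (5) and $|z_\lambda|\le R'(j+1)$,

$$\log\frac{\gamma(z-\kappa(v))}{\gamma(z-\tilde\kappa(z))}\le C\sum_{j\le J}(j+1)\sum_{\lambda\in\Lambda_j}|\kappa_\lambda(v)-\tilde\kappa_\lambda(z)|\le C\sum_{j\ge0}(j+1)^22^{j(d-\delta-\beta)}\int_\Omega V(p_z)\,dy.$$

The series converges because $\beta>d-\delta$. □

Each $\tilde\kappa_\lambda$ depends only on lower levels. Thus

$$d\mathbb Q=\gamma(z-\tilde\kappa(z))\,dz$$

is a probability measure. It is the law of the recursion $z_\lambda=\omega_\lambda+\tilde\kappa_\lambda(z)$, with no shift above level $J$.

LEMMA 5.3. *Let $x_1,\dots,x_n\in\Omega$ be distinct. Let $H$ be an event determined by the jet of $p_z$ at one point $x_0\in\bar\Omega$, and put*

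$$\pi(H)=\sup_{t\in\mathbb R^n}\mathbb P\big(\omega\in H\mid p_\omega(x_i)=t_i,\ 1\le i\le n\big).$$

*Then*

$$\int_{\mathcal Z_{R'}\cap H}\mathcal E(z)\prod_{i=1}^n\vartheta(p_z(x_i))\,d\mathbb Q\le\frac{C^{n+1}\pi(H)}{\operatorname{vol}(\Psi(x_1),\dots,\Psi(x_n))}.$$

*Proof.* Expand the exponential as

$$\mathcal E(z)=\sum_{n'\ge0}\frac{C_1^{n'}}{n'!}\int_{\Omega^{n'}}\prod_{l=1}^{n'}V(p_z(y_l))\,dy.$$

Fix $y_1,\dots,y_{n'}$. The function

$$\Phi(z)=1_H(z)\prod_i\vartheta(p_z(x_i))\prod_lV(p_z(y_l))$$

depends only on the coordinates in the set $S$ of indices whose supports contain one of $x_0,\dots,x_n,y_1,\dots,y_{n'}$. There are at most $C(n+n'+1)$ such indices at each level.

Let $\mathbb Q_S$ be defined like $\mathbb Q$, but with the shifts $\tilde\kappa_\lambda$, $\lambda\in S$, replaced by zero. On $\mathcal Z_{R'}$, (5) gives

$$\frac{d\mathbb Q}{d\mathbb Q_S}\le\exp\Big(C\sum_{\lambda\in S}(j+1)2^{-j\delta}\Big)\le C^{n+n'+1}.$$

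Under $\mathbb Q_S$, the coordinates in $S$ are independent standard normal variables. Consequently,

$$\int_{\mathcal Z_{R'}}\Phi\,d\mathbb Q\le C^{n+n'+1}\,\mathbb E\,\Phi(\omega).$$

A normal variable $Y$ with standard deviation at least $\rho$ satisfies $\mathbb E\,V(Y)\le C\rho^{-\beta/s}$, since $\beta<s$. By Lemma 4.1, we can remove the factors $V(p_\omega(y_l))$ by conditioning, in the order $l=n',\dots,1$. The $l$th factor costs at most

$$C\,r(y_l,\{x_0,\dots,x_n,y_1,\dots,y_{l-1}\})^{-\beta}.$$

By (8), the integral of the product of these costs is at most

$$C^{n'}\big((n+n')!/n!\big)^{\beta/d}\le C^{n+n'}(n'!)^{\beta/d}.$$

The density of $(p_\omega(x_i))_{i=1}^n$ is bounded by $1/\operatorname{vol}(\Psi(x_1),\dots,\Psi(x_n))$. By (10), the remaining expectation is at most $C^n\pi(H)$ divided by this volume. Finally, $\sum_{n'}C^{n'}(n'!)^{\beta/d-1}<\infty$ because $\beta<d$. □

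### 5.3. Transversality of all solutions.

THEOREM 5.4. *Let (A1) and (G) hold. For each $\alpha\ge0$, almost surely every solution of (VI) is transversal. In particular, every solution satisfies (CS) with $\bar q=1$, and every solution is bang-bang if $\alpha=0$. Moreover,*

$$\lim_{\varepsilon\to0}\ \sup_{\alpha\ge0}\ \mathbb P\big(\text{some solution has }\min\{\varrho(p+\alpha a),\varrho(p+\alpha b)\}\le\varepsilon\big)=0.\tag{11}$$

*Proof.* Lemmas 5.1 and 5.2 give $\mathbb P(E_J)\le2\int_{\mathcal A}\Theta\,\mathcal E\,d\mathbb Q$. Insert the series for $\Theta$. For each configuration $x=(x_1,\dots,x_n)$ of distinct points, we will cover $\mathcal A$ by events $H$ as in Lemma 5.3 with $\sum\pi(H)\le\zeta_J(x)$. Lemmas 5.3 and 4.2 then yield

$$\mathbb P(E_J)\le\sum_{n\ge0}\frac{C^{n+1}}{n!}\int_{\Omega^n}\zeta_J(x)\prod_{i=1}^nr_i^{-\beta}\,dx.\tag{12}$$

The trivial cover allows $\zeta_J\le1$. With $\zeta_J=1$, the right side is at most $\sum_nC^{n+1}(n!)^{\beta/d-1}<\infty$ by (8). By dominated convergence, it suffices to arrange $\zeta_J(x)\to0$ for each $x$.

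Put $\tau=2^{-J}$ and $\rho=\tau^{1/(2s(d+1))}$. For large $J$, all $x_i$ have distance greater than $\rho$ from $\partial\Omega$. Choose $\tau$-nets of $\bar\Omega$ and $\partial\Omega$ with at most $C\tau^{-d}$ and $C\tau^{1-d}$ points. The functions $p_z$, $z\in\mathcal A$, are bounded in $C^2$. Hence each $z\in\mathcal A$ belongs to one of the following events.

(a) $|p_z(x_0)+\ell|+|\nabla p_z(x_0)|\le C\tau$ at a point $x_0$ of the first net whose distance from all $x_i$ is at least $\rho$.

(b) $|p_z(x_0)+\ell|+|\nabla_Tp_z(x_0)|\le C\tau$ at a point $x_0$ of the boundary net.

(c) $|\partial_1p_z(x_i)|\le C\rho$ for some $1\le i\le n$.

By Lemma 4.1, a single event of these three types has $\pi(H)$ at most

$$C(\tau\rho^{-s})^{d+1},\qquad C(\tau\rho^{-s})^d,\qquad C\rho\,(\min_lr_l)^{-s},$$

respectively. In (c) we use that the lower bound on the covariance of the jet at $x_i$ also bounds the variance of $\partial_1p_\omega(x_i)$ after further conditioning on $p_\omega(x_i)$. Summing over the events, we may take

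$$\zeta_J(x)=\min\big\{1,\ C\tau^{1/2}+Cn\rho\,(\min_lr_l)^{-s}\big\}$$

for these $J$, with the last term absent if $n=0$. This tends to zero.

Thus $\mathbb P(E_J)\to0$, uniformly in $\alpha$, $\ell$, and $\|\xi_0\|_{C^2}\le R$. Apply this with $\ell=\alpha a$ and $\ell=\alpha b$, conditionally on $\xi_0$. The upper limit in (11) is at most $\mathbb P(\|\xi_0\|_{C^2}>R)+\mathbb P(\omega\notin\mathcal Z_R)$. Let $R\to\infty$. The remaining assertions follow from §2.2. □

## 6. Nondegeneracy and the Newton iteration.

For $p\in\mathcal O$, the function $N(p)$ is single-valued a.e. Transversal solutions of (VI) correspond bijectively to solutions of

$$F(p):=p-K(N(p))=\xi,\qquad p\in\mathcal O.$$

We consider the Newton iteration

$$F'(p_l)(p_{l+1}-p_l)=\xi-F(p_l).\tag{13}$$

For $\alpha>0$ this is a semismooth Newton method. For $\alpha=0$ it uses the derivative of the signum function, as proposed in [25].

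ASSUMPTION.

(A2) There is $q\in(1,\infty)$ such that, with $Z_i=(W^{i,q})^*$, the operator $K$ extends to a continuously differentiable map from a $Z_1$-neighborhood of $\mathcal B$ into $C^1$. Its derivative is Lipschitz on $\mathcal B\subset Z_1$, and $\|K'(u)w\|_{C^1}\le C\|w\|_{Z_2}$ for $u\in\mathcal B$ and $w\in Z_1$.

The embedding $Z_1\subset Z_2$ is compact, so $K'(u):Z_1\to C^1$ is compact. For $\alpha=0$, the differentiability assertion in the next lemma is due to [25].

LEMMA 6.1. *The map $N:\mathcal O\to Z_1$ is continuously differentiable. If $\bar p\in\mathcal O\cap C^2$, then for $p$ near $\bar p$ in $C^1$,*

$$\|N(p)-N(\bar p)\|_1\le C\|p-\bar p\|_\infty,\qquad\|N(\bar p)-N(p)-N'(p)(\bar p-p)\|_{Z_2}\le C\|p-\bar p\|_{C^1}^2.$$

*Proof.* Fix $\bar p\in\mathcal O$, and use the charts (2) for $\bar p+\alpha a$ and $\bar p+\alpha b$. Away from them, $N$ is locally affine. By a partition of unity, it suffices to consider a test function $\varphi$ in one chart. We absorb the Jacobian into $\varphi$ and note that

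$$\int_{\Omega'}\sup_t|\varphi(x',t)|\,dx'\le C\|\varphi\|_{W^{1,1}}.\tag{14}$$

Let $\alpha>0$. Then $N$ is pointwise Lipschitz. Set $N'(p)h=-\alpha^{-1}1_{\{-\alpha b<p<-\alpha a\}}h$. Both the remainder and $(N'(p)-N'(\bar p))h$ vanish outside layers of width $O(\|p-\bar p\|_\infty)$. There they are bounded by $\|p-\bar p\|_\infty/\alpha$ and $\|h\|_\infty/\alpha$, respectively. All assertions follow from (14).

Let $\alpha=0$. The zero set of $p$ is a graph $t=t_p(x')$, and

$$\langle N(p),\varphi\rangle=a\int\varphi+(b-a)\int_{\Omega'}\int_{-r}^{t_p(x')}\varphi\,dt\,dx'.\tag{15}$$

By the implicit function theorem, $p\mapsto t_p$ is continuously differentiable from $C^1$ to $C(\bar\Omega')$, with derivative $h\mapsto-(h/\partial_tp)(\cdot,t_p)$. This gives the $L^1$ estimate. For two graphs $t_1,t_2$, Hölder's inequality and (14), applied to $\partial_t\varphi$, give

$$\int_{\Omega'}|\varphi(x',t_1)-\varphi(x',t_2)|\,dx'\le C\min\big\{\|t_1-t_2\|_\infty^{1-1/q}\|\varphi\|_{W^{1,q}},\ \|t_1-t_2\|_\infty\|\varphi\|_{W^{2,q}}\big\}.$$

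As a function of the graph, (15) is therefore continuously differentiable into $Z_1$, and its derivative is Lipschitz into $Z_2$. Finally, for some $\tilde t$ between $t_p$ and $t_{\bar p}$,

$$t_{\bar p}-t_p+\frac{(\bar p-p)(x',t_p)}{\partial_tp(x',t_p)}=(t_p-t_{\bar p})\Big(\frac{\partial_t\bar p(x',\tilde t)}{\partial_tp(x',t_p)}-1\Big).$$

This is $O(\|p-\bar p\|_{C^1}^2)$ if $\bar p\in C^2$, which proves the remainder estimate. □

Under (A2), $F:\mathcal O\to C^1$ is thus continuously differentiable, and $F'(p)-I$ is compact. The usual finite-dimensional reduction now applies.

LEMMA 6.2. *Under (A1), (A2), and (G), almost surely $F'(p)$ is invertible at every $p\in\mathcal O$ with $F(p)=\xi$.*

*Proof.* The operators $F'(p)$ are Fredholm of index zero, and the $\psi_\lambda$ span a dense subspace of $C^1$. Each point of $\mathcal O$ therefore has a neighborhood $\mathcal O'$ and a finite index set $S$ such that

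$$\operatorname{range}F'(p)+\operatorname{span}\{\psi_\lambda:\lambda\in S\}=C^1\qquad(p\in\mathcal O').$$

Fix $\xi_0$ and all $\omega_\lambda$ with $\lambda\notin S$. The pairs $(p,\omega_S)\in\mathcal O'\times\mathbb R^S$ with $F(p)=p_\omega$ form a separable $C^1$ manifold of dimension $\#S$. Its projection onto $\mathbb R^S$ is singular exactly where $F'(p)$ has a kernel. By Sard's theorem in equal dimensions, the critical values form a null set.

The exceptional set of $\xi$ is analytic, hence universally measurable, so Fubini's theorem applies. Countably many neighborhoods $\mathcal O'$ cover $\mathcal O$. □

THEOREM 6.3. *Let (A1), (A2), and (G) hold, and fix $\alpha\ge0$. Almost surely, the following statements are true.*

i) *Every solution $\bar u$ of (VI) is transversal, and $F'(\bar p)$ is invertible on $C^1$ at its switching function $\bar p$.*

ii) *The number of solutions is finite and odd.*

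iii) *For every solution and all $p_0$ sufficiently close to $\bar p$ in $C^1$, the iteration (13) is well-defined and converges to $\bar p$, with*

$$\|p_{l+1}-\bar p\|_{C^1}\le C\|p_l-\bar p\|_{C^1}^2,\qquad\|N(p_l)-\bar u\|_1\le C\|p_l-\bar p\|_\infty .$$

*The constants and neighborhoods depend on $\xi$ and $\alpha$.*

*Proof.* Theorem 5.4 and Lemma 6.2 give i).

For iii), note that $\bar p=K(\bar u)+\xi\in C^2$. With $u=N(p_l)$,

$$F'(p_l)(p_{l+1}-\bar p)=-\big[K(\bar u)-K(u)-K'(u)(\bar u-u)\big]-K'(u)\big[\bar u-u-N'(p_l)(\bar p-p_l)\big].$$

By (A2) and Lemma 6.1, both terms are $O(\|p_l-\bar p\|_{C^1}^2)$ in $C^1$. The inverses of $F'$ are bounded near $\bar p$, so iii) follows.

For ii), the switching functions of the solutions form a compact set by Lemma 2.1. They are isolated by i), so there are finitely many. If $\alpha>0$, the map $p\mapsto K(N(p))+\xi$ is continuous on $C^1$ and has relatively compact range. The Leray-Schauder degree of $F-\xi$ on a large ball is therefore one. Each solution has index $\pm1$, so their number is odd.

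For the case $\alpha=0$, use the identity

$$N_{\alpha'}(p)=\frac1{b-a}\int_a^bN_0(p+\alpha'v)\,dv.$$

It shows that $F$ and $F'$ are jointly continuous in $(\alpha',p)$ near each $(0,\bar p)$. By the implicit function theorem, each solution continues to a locally unique solution with invertible derivative for small $\alpha'>0$. By Lemma 2.1 there are no others. The degree argument for such an $\alpha'$ proves ii). □

REMARK 6.4. Let $\alpha>0$ and let $I$ be the inactive set. If $w\in L^\infty$ solves $\alpha w+1_IK'(\bar u)w=0$, then $K'(\bar u)w\in\ker F'(\bar p)$, and so $w=0$. Thus the reduced Hessian in [22, (47)] is injective on $L^\infty$ at every KKT point. Part ii) is an analogue of the oddness theorem for finite games [11]. □

## 7. Globalization.

Now let $K=\nabla k$, in the sense that $k(v)-k(u)=\int_0^1\langle K(u+t(v-u)),v-u\rangle\,dt$ for $u,v\in\mathcal B$. By (A1), $f$ is weakly lower semicontinuous and $L^1$-Lipschitz on $\mathcal B$. We use any descent method whose iterates satisfy

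$$\text{(D)}\qquad u_i\in\mathcal B,\qquad f(u_{i+1})\le f(u_i),\qquad\liminf_{i\to\infty}\operatorname{gap}(u_i)=0.$$

The gap is the $L^1$-norm of the gradient multiplied by the scaling function of Coleman and Li [7]. Since $g$ is Lipschitz in $L^2$, the projected gradient method with a small constant stepsize satisfies (D) from every feasible starting point.

ALGORITHM 7.1 (SAFEGUARDED NEWTON METHOD).

1. Choose $u_0\in\mathcal B$.
2. For $i=0,1,2,\dots$
   - 2.1 Set $p_0=K(u_i)+\xi$.
   - 2.2 Compute $p_1,p_2,\dots$ by (13) for as long as they are well-defined, lie in $\mathcal O$, and satisfy
   $$\|F(p_l)-\xi\|_{C^1}\le\tfrac12\|F(p_{l-1})-\xi\|_{C^1},\qquad f(N(p_l))\le f(u_i)+2^{-l}.$$
   - 2.3 Discard these iterates and compute $u_{i+1}$ by the descent method.

THEOREM 7.2. *Let $K=\nabla k$, let (A1), (A2), and (G) hold, and fix $\alpha\ge0$. Almost surely, the following is true for every $u_0\in\mathcal B$ and every descent method satisfying (D). After finitely many steps, Algorithm 7.1 remains in step 2.2. Its iterates converge Q-quadratically in $C^1$ to the switching function of a KKT point $\bar u$ with $f(\bar u)\le f(u_0)$. The controls $N(p_l)$ converge R-quadratically to $\bar u$ in $L^1$.*

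*Proof.* Fix $\xi$ for which the conclusions of Theorem 6.3 hold. Suppose that step 2.2 always ends. By (D) and Lemma 2.1, a subsequence of $(u_i)$ converges weakly to a KKT point $\bar u$, and the corresponding $p_0$ converge to $\bar p$ in $C^1$. Moreover, $f(\bar u)\le f(u_i)$ for all $i$.

Near $\bar p$, the residual $\|F(p)-\xi\|_{C^1}$ is comparable to $\|p-\bar p\|_{C^1}$. For large $i$ in the subsequence, Theorem 6.3 iii) shows that every Newton step halves the residual and that

$$f(N(p_l))\le f(\bar u)+C2^{-l}\|p_0-\bar p\|_{C^1}\le f(u_i)+2^{-l}.$$

Then no test fails, a contradiction.

In the run that does not end, $F(p_l)\to\xi$ in $C^1$. The control $N(p_l)$ solves (VI) with $F(p_l)$ in place of $\xi$. By Lemma 2.1, a subsequence of $(p_l)$ converges to the switching function of a KKT point. Theorem 6.3 iii) gives the rates for the whole run, and the second test gives the bound on $f$. □

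The limit need not be a minimizer. This is why nondegeneracy is needed at all KKT points.

## 8. Application to control problems.

### 8.1. Verification of the assumptions.

Let $D\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain with $\bar\Omega\subset D$. Controls are extended by zero. Consider

$$k(u)=\int_DL(x,y)\,dx,\qquad-\Delta y+\phi(y)=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\tag{16}$$

where $L\in C^\infty(\bar D\times\mathbb R)$, $\phi\in C^\infty(\mathbb R)$, and $\phi'\ge0$. The function $L$ need not be convex.

LEMMA 8.1. *For (16), assumption (A1) holds for every $m\in(3,4)$, and (A2) holds.*

*Proof.* Let $A_u=-\Delta+\phi'(y)$ with Dirichlet conditions. Then

$$K(u)=\varphi|_\Omega,\quad\varphi=A_u^{-1}L_y(\cdot,y),\qquad K'(u)w=\big(A_u^{-1}(c_uA_u^{-1}w)\big)|_\Omega,\quad c_u=L_{yy}(\cdot,y)-\phi''(y)\varphi.$$

By elliptic regularity, $y$, $\phi'(y)$, $L_y(\cdot,y)$, and $c_u$ are bounded in $W^{2,r}(D)$ for every finite $r$, uniformly on $\mathcal B$. Hence $\varphi$ is bounded in $W^{4,r}(D)$, and therefore in $C^m$. Likewise, $K'(u):L^2\to H^4$ is uniformly bounded. Symmetry and interpolation give the third estimate in (A1).

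Choose $m<m'<4$, and $r>1$ so close to one that $L^1(\Omega)\subset W^{m'-4,r}(D)$. For $w\in L^1$, both $A_u^{-1}w$ and its product with $c_u$ have $W^{m'-2,r}(D)$-norm at most $C\|w\|_1$. Thus $\|K'(u)w\|_{W^{m',r}}\le C\|w\|_1$, which gives the second estimate.

For (A2), choose $q$ with conjugate exponent $q'>3$. Then $Z_1\subset W^{-1,q'}(D)$. By the implicit function theorem, $u\mapsto y\in W_0^{1,q'}(D)\subset C(\bar D)$ is smooth near $\mathcal B\subset Z_1$. So is $u\mapsto\varphi\in W^{2,q'}(D)\subset C^1(\bar D)$. Since $\mathcal B$ is convex and compact in $Z_1$, the derivative is Lipschitz there. Duality with $A_u^{-1}:L^q(D)\to W^{2,q}(D)$ gives $\|A_u^{-1}w\|_{L^{q'}(D)}\le C\|w\|_{Z_2}$, and the last requirement follows. □

The same proof applies to several players who control parts of $\Omega$ with disjoint closures and have different integrands $L$. Then $K$ consists of their respective adjoint states. The operator $K'(u)$ is no longer symmetric, but its adjoint also maps $L^2$ to $H^4$. Theorem 6.3 shows that the first-order equilibrium system almost surely has a finite, odd number of solutions.

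The heating problem of [22, §11] with constant coefficients is also covered. There the control and the observation act at opposite ends of an interval, so the impulse response is $C^\infty$ and vanishes for negative times. Hence $K$ is affine with a smooth kernel, and (A1), (A2) hold with arbitrarily large $m$.

### 8.2. Sharpness of the threshold.

Let $S=(-\Delta)^{-1}$ be the Dirichlet solution operator on $D$. Consider

$$\text{minimize}\quad\tfrac12\|Su-y_d\|_{L^2(D)}^2\quad\text{subject to}\quad-1\le u\le1\ \text{ on }\Omega.\tag{17}$$

This problem is strictly convex. Up to a constant, it is (P) with $k(u)=\frac12\|Su\|_{L^2(D)}^2$, $\alpha=0$, and $\xi=-(Sy_d)|_\Omega$.

THEOREM 8.2. *Let $d\le3$, $\bar\Omega\subset D$, and $y_d=y_0+Y$, where $y_0$ is Hölder continuous on $\bar D$ and $Y$ is a Matérn field of smoothness $s_1>0$.*

i) *If $s_1<2$, then almost surely the solution of (17) is bang-bang and transversal, and the conclusions of Theorems 6.3 and 7.2 hold.*

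ii) *If $s_1>2$ and $y_0=0$, then with positive probability the switching function vanishes on a ball in $\Omega$, and $|\bar u|\le1/2$ on that ball.*

*Proof.* By Schauder estimates, $\xi$ is a Gaussian element of $C^2$. Every $h\in H^{s_1+2+d/2}(\Omega)$ has an extension $\tilde h$ with compact support in $D$, and $h=-(S\Delta\tilde h)|_\Omega$. The Cameron-Martin space of $\xi$ therefore contains $H^{s_1+2+d/2}$. If $s_1<2$, choose $m\in(3,4)$ with $m>s_1+2$. Then (G) holds, and Lemma 8.1 gives i).

For ii), a centered Gaussian measure on $C^2(\bar D)$ gives positive mass to each ball about zero. It therefore suffices to prove the assertion whenever $\|y_d\|_{C^2(\bar D)}$ is small. We use an energy argument of the kind known from higher-order free boundary problems [2].

Assume $|\Delta y_d|\le1/2$. The switching function $p=S(S\bar u-y_d)$ is uniformly bounded in $C^1$. Comparison with $u=0$ gives $\|p\|_1\le C\|y_d\|_{L^2(D)}$. In $\Omega$,

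$$\Delta^2p=\bar u+\Delta y_d,\qquad\text{hence}\qquad p\,\Delta^2p\le-|p|/2.\tag{18}$$

Take concentric balls $B_i$ of radii $r(1+2^{-i})$ with $\bar B_0\subset\Omega$. Let $\chi$ be a cutoff that is supported in $B_i$, equals one on $B_{i+1}$, and satisfies $|\nabla\chi|^2+|\nabla^2\chi|\le C4^i$. The product rule and integration by parts give

$$\int\Delta p\,\Delta(\chi^4p)\ge\frac12\int\chi^4|\Delta p|^2-C4^i\int\chi^2|\nabla p|^2-C16^i\int_{B_i}p^2,$$

$$\int\chi^2|\nabla p|^2\le2\int\chi^2|p\,\Delta p|+C4^i\int_{B_i}p^2.$$

By Young's inequality, $\int\chi^4p\,\Delta^2p\ge-C16^i\int_{B_i}p^2$.

Put $I_i=\int_{B_i}|p|$. The $C^1$ bound implies $\sup_{B_i}|p|\le CI_i^{1/(d+1)}$. Together with (18), this gives

$$I_{i+1}\le C16^iI_i^{1+1/(d+1)}.$$

If $I_0$ is small, induction yields $I_i\le16^{-(d+1)i}I_0$. Hence $p=0$ on the ball of radius $r$, and there $\bar u=-\Delta y_d$ by (18). □

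## Conclusions.

For operators that smooth by $m>\max\{d,2\}$ derivatives, a Gaussian linear term rougher than $m$ almost surely makes all solutions of (VI) transversal. Under (A2), the solutions are also nondegenerate and finite in number. For such data, strong strict complementarity and invertibility of the linearization hold at whichever KKT point a descent method approaches, even without Tikhonov regularization. The Poisson example shows that the threshold cannot be raised in general when $\alpha=0$.

We have not treated noise of exactly critical smoothness, the range $m\le d$, or perturbations of the target in nonlinear state equations, which do not enter as a linear term in $u$. We also give no bound on the number of steps before quadratic convergence begins.
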